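\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}

\title{\bf Sharp Identifiability of the Degree-Corrected Stochastic Block Model from Full and Partial Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}
\maketitle

\begin{abstract}
The Degree-Corrected Stochastic Block Model (DCSBM) is known to be identifiable when its connection matrix has full rank, every community has at least three members, and all pairs of nodes are observed. We remove the need for each of these assumptions. Under full observation, we give a necessary and sufficient condition. When each pair is observed with probability $p$, we show that, for community sizes tending to infinity, the required size is $(1+o(1))\log(nK)/\log\frac1{1-p}$, where $n$ and $K$ are the numbers of nodes and communities. The constant is sharp. For a fixed number of communities of linear size, we obtain the sharp sampling threshold of every individual model.
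\end{abstract}

\section{Introduction}
The Stochastic Block Model (SBM) of \citet{HLL} divides the nodes of a network into communities and lets the mean of each edge depend on the two communities involved. The Degree-Corrected Stochastic Block Model (DCSBM) of \citet{KN} multiplies this mean by a factor for each endpoint. Its parameters can be determined at best up to relabeling and one scaling factor per community. \citet{PZH} observed that further ambiguities arise because a network has no self-loops. They proved that these disappear among models with $K$ communities, a full-rank connection matrix and at least three members in each community. Their theorem uses the means of all $\binom n2$ pairs of nodes, or dyads.

Several neighboring results are relevant. Factor analysis has two- and three-indicator rules and exact identification criteria when the grouping of the variables is known \citep{Bollen,Reilly}, and \citet{BBW} identify an unknown grouping under a rank assumption. \citet{GLM} replace full rank by non-proportionality of rows in an asymptotic analysis of the DCSBM. For partial observation, \citet{MT} study likelihood estimation in the SBM, while \citet{ADD} and \citet{Xu} study block-constant matrices with random block values from a finite alphabet. These models have no degree parameters. In matrix completion, nuclear norm minimization has recently been shown to attain the order of the lower bound of \citet{CT}; see \citet{Hariri} and \citet{Yan}. For a full-rank SBM whose smallest community has $m$ members, this order corresponds to a sampling rate $O(\log n/m)$. That guarantee does not give a sharp constant, and it does not exclude a second block model of larger nuclear norm that fits the same entries.

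In this note, we strengthen the theorem of \citet{PZH} in two steps. Theorem \ref{thm1} characterizes the identifiable parameter systems under full observation. Our main result, Theorem \ref{thm2}, shows that a random set of dyads is enough, and determines the sampling rate with a sharp constant. It allows arbitrary degree parameters, a rank-deficient connection matrix, very unequal community sizes, and a number of communities almost linear in $n$. In both theorems, the competing system is only required to have at most $K$ communities. We also show that if each node misses at most $d$ dyads, in arbitrary positions, then the sharp community size is $2d+3$.

\section{Model Description}
A parameter system $\{Z,\Theta,B\}$ on $[n]=\{1,\dots,n\}$ has three components.
\begin{enumerate}
\item \textbf{Membership matrix $Z$}: an $n\times K$ binary matrix encoding labels $z_i\in[K]$. The community $C_a=\{i: z_i=a\}$ has size $n_a\geq1$, and $m=\min_a n_a$.
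\item \textbf{Degree matrix $\Theta$}: a diagonal matrix with entries $\theta_1,\dots,\theta_n>0$.
\item \textbf{Connection matrix $B$}: a real symmetric $K\times K$ matrix of any rank.
\end{enumerate}
The mean of the dyad $\{i,j\}$, $i\ne j$, is $\Delta_{ij}=\theta_i\theta_jB_{z_iz_j}$. Two systems are \emph{equivalent} if
\begin{equation}\label{equiv}
\tilde Z=ZP,\qquad \tilde B=P^\top DBDP,\qquad \tilde\Theta=\Theta\,\diag(ZD^{-1}1_K)
\end{equation}
for a permutation matrix $P$ and a positive diagonal matrix $D$.

Let $\Omega$ be the set of observed dyads. We call $i$ and $j$ \emph{neighbors} if $\{i,j\}\in\Omega$, whether or not the network has an edge there. A system is \emph{identifiable from $\Omega$} if every system with at most $K$ communities and the same means on $\Omega$ is equivalent to it. The bound on the number of communities is needed because splitting a community leaves all means unchanged.

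Let $v_a\in\mathbb R^n$ have coordinates $v_a(l)=B_{az_l}$. For $a,b\in[K]$ and $c>0$, put
\[
F(a,b,c)=\{l\in[n]: v_a(l)\neq c\,v_b(l)\},\qquad s=\min_{a}\ \min_{(b,c)\neq(a,1)}|F(a,b,c)|.
\]
We call $s$ the \emph{separation}. It is positive exactly when $B$ has no zero row and no row that is a positive multiple of another, which is the case if $B$ has full rank. Each $F(a,b,c)$ is a union of communities, so $s>0$ implies $s\geq m$.

Consider a pair $(S,r)$, where $S\subset[n]$ and $r=(r_i)_{i\in S}$ is positive. A node $i\in S$ has \emph{type} $(z_i,r_i)$ and \emph{profile} $x_i=r_iv_{z_i}$. Profiles of different types differ in at least $s$ coordinates. The pair is \emph{pure} if all its nodes have the same type. It is \emph{consistent} if $x_i(l)=x_j(l)$ whenever $l$ is a common neighbor of $i,j\in S$. The \emph{weight} of $S$ is $w(S)=\sum_a|S\cap C_a|/n_a$.

Our first lemma adapts an idea of \citet[Section IV]{Xu}, who recover clusters of equal size by showing that a large set of rows with no observed disagreement lies in one cluster. Here $r$ accounts for the degree parameters and $w$ for the unequal sizes.

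\begin{lemma}\label{lem1}
Suppose that $\Omega$ contains a dyad between $C_a$ and $C_b$ for all $a,b\in[K]$, including $a=b$, and that every consistent pair $(S,r)$ with $w(S)\geq1$ is pure. Then the system is identifiable from $\Omega$.
\end{lemma}
\noindent\textbf{Proof of Lemma \ref{lem1}:} Let $\{\tilde Z,\tilde\Theta,\tilde B\}$ have at most $K$ communities and the same means on $\Omega$. With $r_i=\theta_i/\tilde\theta_i$, we have
\begin{equation}\label{match}
r_ir_lB_{z_iz_l}=\tilde B_{\tilde z_i\tilde z_l},\qquad \{i,l\}\in\Omega.
\end{equation}
Hence $(S,r)$ is consistent for every community $S$ of the second system. If $w(S)\geq1$, the pair is pure, so $S$ is one of the $C_a$, $w(S)=1$, and $r$ is constant on $S$. Thus there are at most $K$ such sets $S$, each has weight at most one, and their weights sum to $w([n])=K$. All of them must have weight one. The two partitions therefore coincide, and $r$ takes a constant value $D_{aa}$ on $C_a$. Applying \eqref{match} to one dyad for each pair $a,b$ gives \eqref{equiv}. \hfill$\Box$

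\begin{lemma}\label{lem2}
Let $j\in C_a$, $n_a\geq2$ and $(b,c)\ne(a,1)$. If $j$ has no neighbor in $F(a,b,c)$, then there is a non-equivalent system with the same $B$ and the same means on $\Omega$.
\end{lemma}
\noindent\textbf{Proof of Lemma \ref{lem2}:} Give $j$ the label $b$ and the degree parameter $c\theta_j$. Since $cB_{bz_l}=B_{az_l}$ for each neighbor $l$ of $j$, the means on $\Omega$ are unchanged. If $b\ne a$, the partition has changed. If $b=a$, then $\theta_i/\tilde\theta_i$ is not constant on $C_a$. \hfill$\Box$

\medskip
Under \emph{random sampling}, each dyad belongs to $\Omega$ independently with probability $p\in(0,1)$. We write $q=1-p$ and $\lambda=\log(1/q)$, so that $\lambda\geq p$, and $\lambda\sim p$ for small $p$. In asymptotic statements $n\to\infty$, the system and $p$ may depend on $n$, and ``with high probability'' means with probability tending to one.

\begin{lemma}\label{lem3}
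Fix $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $X\sim\mathrm{Bin}(M,p)$ and $y\geq0$, then $\Pr(X\leq y)\leq\eta^{-y}q^{(1-\eta)M-y}$.
\item[(b)] Suppose that $k$ objects are colored, and that a most frequent color occurs $k-t$ times. Retain each object independently with probability $p$. If $\lambda k$ exceeds a constant depending only on $\eta$, then the probability that at most one color is retained is at most $q^{(1-\eta)t}$.
\end{enumerate}
\end{lemma}
\noindent\textbf{Proof of Lemma \ref{lem3}:} For (a), let $\xi=(q^{1-\eta}-q)/p$. Then $\xi<1$ and $\xi=q(e^{\eta\lambda}-1)/p\geq\eta q$. Markov's inequality gives $\Pr(X\leq y)\leq\xi^{-y}\,\mathbb E\xi^X=\xi^{-y}q^{(1-\eta)M}$, as required.

For (b), let $g_1,g_2,\dots$ be the color frequencies and $g=k-t$ their maximum. Since $(e^{\lambda x}-1)/x$ is increasing, the probability is
\[
q^k\Big\{1+\sum_j(e^{\lambda g_j}-1)\Big\}\leq q^t\Big\{e^{-\lambda g}+\frac kg(1-e^{-\lambda g})\Big\}\leq q^t\min\Big\{\frac kg,\,1+\lambda k\Big\}.
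\]
Let $\lambda k$ be large. If $t\leq k/2$, then $k/g\leq e^{2t/k}\leq e^{\eta\lambda t}$. If $t>k/2$, then $1+\lambda k\leq e^{\eta\lambda k/2}\leq e^{\eta\lambda t}$. \hfill$\Box$

\section{Identifiability from Full and Partial Observation}
\subsection{The three-member condition}
Theorem 1 of \citet{PZH} concerns two systems that both have $K$ communities, a full-rank connection matrix and $m\geq3$. It states that they have the same means on all dyads if and only if they are equivalent.

The number three cannot be lowered for all $B$ at once, but neither it nor the rank assumption is necessary for a given system. For instance, take $K\geq3$ communities of size two and $B_{ab}=(a+b)/(4K)$. This matrix has rank two, and Theorem \ref{thm1} below shows that the system is identifiable. We begin by describing what does prevent identifiability.

\subsection{Counterexamples}
\begin{example}\label{ex1}
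Let $d\geq0$, and suppose that $n_a=2d+2$ and $B_{ab}=0$ for all $b\ne a$. Split $C_a$ into two equal halves, and observe all dyads except those inside a half. Each node misses at most $d$ dyads. Doubling $\theta_i$ on one half and halving it on the other gives a non-equivalent system with the same means on $\Omega$. For $d=0$, this is the mechanism of Example 2 of \citet{PZH}.
\end{example}

In the next three examples, we use random sampling and assume that
\begin{equation}\label{below}
m\to\infty\quad\text{and}\quad \lambda s\leq(1-\varepsilon)\log(nK)
\end{equation}
for a fixed $\varepsilon\in(0,1)$. In each case we show that Lemma \ref{lem2} applies with high probability, so that identifiability fails.

We use the following second moment bound. Let $X$ count equally likely events, each stating that a given set of dyads is unobserved. Suppose that two of these sets share at most one dyad, and that each set meets at most a fraction $f$ of the others. Sharing a dyad multiplies the joint probability by $e^\lambda$, so
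\begin{equation}\label{var}
\frac{\mathrm{Var}\,X}{(\mathbb EX)^2}\leq\frac1{\mathbb EX}+f(e^\lambda-1).
\end{equation}

\begin{example}[Any system with large communities]\label{ex2}
Suppose that $m=n^{1-o(1)}$ and $s>0$. Then $\log(nK)\sim\log m$, so \eqref{below} gives $mq^s\to\infty$ and $\lambda\to0$. Choose $F=F(a,b,c)$ attaining the minimum $s$, and let $X$ count the nodes of $C_a$ with no neighbor in $F$. The set $F$ either contains $C_a$ or is disjoint from it, so \eqref{var} applies with $f=1$. As $\mathbb EX\geq mq^s$, we have $X>0$ with high probability.
\end{example}

\begin{example}[A background community]\label{ex3}
Let $K\geq2$, $n_2=\dots=n_K=m$ and $n_1\geq n/2$, and take
\[
B=\tfrac14\{1_K1_K^\top+\diag(0,1,\dots,1)\}.
\]
This matrix has positive entries and full rank. For $b\geq2$ we have $F(1,b,1)=C_b$, so $s=m$. The events that $j$ has no neighbor in $C_b$, for $j\in C_1$ and $b\geq2$, are independent, and there are at least $nK/4$ of them. The probability that none occurs is at most $\exp(-nKq^m/4)\leq\exp\{-(nK)^\varepsilon/4\}$.
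\end{example}

\begin{example}[The planted partition]\label{ex4}
Take $K\geq3$ communities of size $m$. Let $B$ have diagonal entries $\alpha>0$ and off-diagonal entries $\beta>0$, with $\alpha\ne\beta$. For $a\ne b$ we have $F(a,b,1)=C_a\cup C_b$, while every $F(a,b,c)$ with $c\neq1$ contains at least $K-1$ communities. Hence $s=2m$.

Let $X$ count the nodes in the first $\lfloor K/2\rfloor$ communities that have no neighbor in their own community. By \eqref{below}, $\mathbb EX\geq nq^m/3\geq n^\varepsilon/3$ and
\[
e^\lambda-1\leq(Km)^{1/m}-1\leq m^{1/m}(1+K/m)-1=o(K).
\]
By \eqref{var} with $f=1/\lfloor K/2\rfloor$, we have $X\geq nq^m/6$ with high probability. Each of these $X$ nodes misses each of the remaining $\lceil K/2\rceil$ communities independently with probability $q^m$. The conditional probability that none of these events occurs is at most $\exp(-nKq^{2m}/12)\leq\exp\{-(nK)^\varepsilon/12\}$.
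\end{example}

\subsection{Identifiability of the DCSBM}
We first settle the case of full observation.

\begin{condition}\label{con1}
(i) Every community has at least two members. (ii) No row of $B$ is zero or a positive multiple of another row. (iii) If $n_a=2$, then $B_{ab}\neq0$ for some $b\ne a$.
\end{condition}

\begin{theorem}\label{thm1}
A system is identifiable from the set of all dyads if and only if it satisfies Condition \ref{con1}. The same is true if all systems are required to have exactly $K$ communities and a connection matrix that has full rank, is nonnegative, or both.
\end{theorem}

Part (iii) is the counterpart of the two-indicator rule \citep{Bollen}. The proof compares two rows outside their own two columns, as in Proposition 2 of \citet{PZH} and Proposition 1 of \citet{BBW}.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm1}:} Assume Condition \ref{con1}. Let $(S,r)$ be consistent and let $i,j\in S$ be distinct. Then $x_i$ and $x_j$ agree outside $\{i,j\}$. If $z_i\neq z_j$, every community has a member outside $\{i,j\}$ by (i), so $x_i=x_j$, contrary to (ii). Thus $z_i=z_j=a$. There is a node $l\notin\{i,j\}$ with $B_{az_l}\ne0$, by (ii) if $n_a\geq3$ and by (iii) if $n_a=2$. Hence $r_i=r_j$, and Lemma \ref{lem1} applies.

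Conversely, if $n_a=1$, a small increase of $B_{aa}$ changes no mean and gives a non-equivalent system. If (i) holds and (ii) fails, apply Lemma \ref{lem2} with an empty $F(a,b,c)$. If (iii) fails, use Example \ref{ex1} with $d=0$. All three constructions preserve $K$, full rank and nonnegativity. \hfill$\Box$

\medskip
Comparing two rows at a time is not enough under sparse sampling. When $p$ is of order $\log n/n$, most pairs of nodes have no common neighbor. Nevertheless, the bound \eqref{below} is the correct one under the following growth condition.

\begin{condition}\label{con2}
As $n\to\infty$, we have $m\to\infty$, $\lambda m\to\infty$ and $\lambda m^2/\log n\to\infty$.
\end{condition}

\begin{theorem}\label{thm2}
Fix $\varepsilon>0$. Under random sampling, assume Condition \ref{con2} and
\begin{equation}\label{above}
\lambda s\geq(1+\varepsilon)\log(nK).
\end{equation}
Then the system is identifiable from $\Omega$ with high probability.
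\end{theorem}

\noindent\textbf{Proof of Theorem \ref{thm2}:} The first hypothesis of Lemma \ref{lem1} fails with probability at most $K^2q^{m(m-1)/2}\to0$. It remains to verify the second. Fix $\eta>0$ with $(1+\varepsilon)(1-50\eta)\geq1+\varepsilon/2$, and put
\[
k=\lfloor\eta m\rfloor,\qquad \sigma=\max\{m,\ (1+\varepsilon)\log(nK)/\lambda\},\qquad \kappa=\sigma/m.
\]
Then $m\leq\sigma\leq s$, $k\leq\eta\sigma$, $Kk\leq n$, and
\begin{equation}\label{cost}
q^{(1-50\eta)\sigma}\leq(nK)^{-1-\varepsilon/2}.
\end{equation}
Condition \ref{con2} gives
\begin{equation}\label{growth}
k\to\infty,\qquad\lambda k\to\infty,\qquad \kappa=o(\log n),\qquad \kappa=o(k).
\end{equation}
Let $V_a$ be the union of the first $\lceil\kappa\rceil$ communities on which $v_a$ is nonzero, or of all of them if there are fewer. The support of $v_a$ is $F(a,a,2)$ and has at least $s$ nodes, so $|V_a|\geq\sigma$ in either case.

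\medskip
\noindent\emph{Step 1: reduction to sets of $k$ nodes.} Arrange each $C_a$ on a cycle with positions $0,\dots,n_a-1$. For $\tau\in[0,1)$, form the \emph{window} $W(\tau)$ by taking, from every $C_a$, the $k$ consecutive nodes that start at position $\lfloor\tau n_a\rfloor$. There are at most $1+\sum_a(n_a-1)\leq n$ distinct windows, each with $Kk$ nodes, and for every set $S$,
\[
\int_0^1|S\cap W(\tau)|\,d\tau=k\,w(S).
\]
Consider the following two events.
\begin{itemize}
\item[$\mathcal E_1$:] There is a consistent pair $(U\cup T,r)$ with $|T|=t\in[1,\eta k]$ and $|U|=k-t$, such that $U$ lies in a window, all nodes of $U$ have the same type, and no node of $T$ has that type.
\item[$\mathcal E_2$:] There is a consistent pair $(S,r)$ such that $S$ consists of $k$ nodes of a window, and every type occurs fewer than $(1-\eta)k$ times.
\end{itemize}
Suppose that $(S,r)$ is consistent, is not pure, and has $w(S)\geq1$. Some window contains a subset $S'\subset S$ of size $k$, and consistency passes to subsets. If $(S',r)$ is not pure, it witnesses $\mathcal E_1$ or $\mathcal E_2$. If it is pure, replace one of its nodes by a node of $S$ of another type, which gives $\mathcal E_1$ with $t=1$. It therefore suffices to show that both events have vanishing probability.

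\medskip
\noindent\emph{Step 2: the event $\mathcal E_1$.} Rescale $r$ so that the type of $U$ is $(a,1)$. The profile of $j\in T$ differs from $v_a$ on $F(a,z_j,r_j)$. This set contains $V_a$ unless $r_j$ takes one of at most $\lceil\kappa\rceil$ values, because each community in $V_a$ can give agreement for at most one value. Hence $F(a,z_j,r_j)$ contains a set $F_j$ from a list of at most $\kappa+2$ sets, where the list depends only on $a$ and $j$, and all its members have size at least $\sigma$. For given $t$, the number of choices of $(a,T,(F_j)_{j\in T})$ is at most
\begin{equation}\label{count1}
\{nK(\kappa+2)\}^t.
\end{equation}
Fix one choice, and define
\[
N=\{l\notin T:\ l\in F_j\text{ and }\{j,l\}\in\Omega\text{ for some }j\in T\}.
\]
Consistency requires that no observed dyad join $N$ to $U$. Put $L=24\sigma/k$, so that $L=o(\log n)$ and $Lt\leq24\eta\sigma$.

We first show that $N$ is large. Process the nodes $j\in T$ in order, and test whether $\{j,l\}\in\Omega$ for each $l\in F_j\setminus T$ that has not yet been found to lie in $N$. No dyad is tested twice. The outcomes, continued by independent trials after the process ends, are thus independent Bernoulli$(p)$ variables. If $|N|<Lt$, each $j$ accounts for at least $\sigma-t-Lt\geq(1-25\eta)\sigma$ tests, so the first $M=\lceil(1-25\eta)\sigma t\rceil$ tests contain fewer than $Lt$ successes. Since $(1-\eta)M-Lt\geq(1-50\eta)\sigma t$, Lemma \ref{lem3}(a) and \eqref{cost} give
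\[
\Pr(|N|<Lt)\leq\{\eta^{-L}(nK)^{-1-\varepsilon/2}\}^t.
\]
By \eqref{count1}, the probability that this happens for some choice is at most
\[
\sum_{t\geq1}\{(\kappa+2)\eta^{-L}(nK)^{-\varepsilon/2}\}^t,
\]
which tends to zero because $(\kappa+2)\eta^{-L}=n^{o(1)}$. No union over $U$ was needed for this bound.

Now fix $U$ as well. The set $N$ depends only on dyads that meet $T$, whereas the dyads joining $N$ to $U$ avoid $T$. If $|N|\geq Lt$, there are at least $|N|(|U|-1)/2\geq Ltk/4=6\sigma t$ of the latter, even if $N$ and $U$ overlap. Given $N$, they are all unobserved with probability at most $q^{6\sigma t}\leq n^{-6t}$. Given $a$, there are at most $n\binom kt\leq n^{2t}$ choices of $U$, and \eqref{count1} is at most $n^{3t}$. This case contributes at most $\sum_{t\geq1}n^{-t}$. Hence $\Pr(\mathcal E_1)\to0$.

\medskip
\noindent\emph{Step 3: a single candidate for $\mathcal E_2$.} Fix a pair $(S,r)$ that meets all the requirements of $\mathcal E_2$ except possibly consistency. Let $u(l)$ be the most frequent value among $x_i(l)$, $i\in S$, taking the smallest in case of a tie. Then $u$ is constant on communities. Let $\delta_i=|\{l:x_i(l)\neq u(l)\}|$, and divide $S$ into
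\[
T_0=\{i:\delta_i<\sigma/2\},\quad T_1=\{i:\sigma/2\leq\delta_i<\sigma\},\quad T_2=\{i:\delta_i\geq\sigma\}.
\]
Write $t_1=|T_1|$, $t_2=|T_2|$ and $h=t_1/2+t_2$. Two profiles from $T_0$ differ in fewer than $\sigma\leq s$ coordinates, so all nodes of $T_0$ have the same type. It follows that $t_1+t_2>\eta k$ and $h>\eta k/2$.

For $l\notin S$, color each $i\in S$ by $x_i(l)$. Consistency requires the neighbors of $l$ in $S$ to have at most one color. These events are independent for different $l\notin S$, and
\[
\sum_{l\notin S}|\{i\in S:x_i(l)\ne u(l)\}|\geq\sum_{i\in T_1\cup T_2}(\delta_i-k)\geq(1-2\eta)\sigma h.
\]
By Lemma \ref{lem3}(b) and \eqref{cost},
\begin{equation}\label{single}
\Pr\{(S,r)\text{ is consistent}\}\leq q^{(1-3\eta)\sigma h}\leq(nK)^{-(1+\varepsilon/2)h}.
\end{equation}

\medskip
\noindent\emph{Step 4: counting the candidates.} Although $r$ ranges over a continuum, consistency depends on $(S,r)$ only through its \emph{pattern}, which consists of $S$ and the list of triples $(i,j,a)$ such that $x_i=x_j$ on $C_a$. Call such a triple a \emph{link} if $i\neq j$ and the common value is nonzero. The links form a multigraph on $S$, and any spanning forest of it, with its labels $a$, determines the pattern. Indeed, a link gives $r_i/r_j=B_{z_ja}/B_{z_ia}$, so all ratios within a component are known. Nodes $i,j$ in different components agree on $C_a$ exactly when $B_{z_ia}=B_{z_ja}=0$.

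We count the patterns that arise from candidates with given $t_1,t_2$. The set $T_0$ lies in one community of the window, and $\binom{Kk}{t}\leq K^te^k$. Therefore the window and the sets $T_0,T_1,T_2$ can be chosen in at most
\begin{equation}\label{count2}
nK2^k\,K^{t_1+t_2}e^{2k}
\end{equation}
ways. We describe a spanning forest in two stages.

First, we select a set $H\subset S$ of \emph{anchors}. If $T_0\cup T_1$ is empty, let $H$ be empty. Otherwise, start with one node of $T_0\cup T_1$. Its profile differs from $u$ on fewer than $\kappa$ communities. For each of these, add a node of $S$ whose profile equals $u$ there. Then $|H|\leq\kappa+1$, and on every community some anchor agrees with $u$. A node $i\in(T_0\cup T_1)\setminus H$ has $\delta_i<|V_{z_i}|$, so $x_i$ agrees with $u$ on a community in $V_{z_i}$, where it is nonzero. Thus $i$ is linked to an anchor through one of at most $\kappa+1$ prescribed communities. Choose one such link for each of these nodes. The chosen links form disjoint stars centered at the anchors, where a star may be a single node. The anchors and stars can be specified in at most
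\begin{equation}\label{count3}
2^k(\kappa+1)^{2k}
\end{equation}
ways.

Second, extend the stars to a spanning forest. Contract each star, root each resulting tree, and assign each added link to its endpoint farther from the root. Each star and each node of $T_2\setminus H$ receives at most one link. Counting the possibility of receiving none, there are at most $kK\leq n$ options for a node and at most $k^2K\leq n^2$ for a star. The added links can therefore be specified in at most $n^{t_2+2(\kappa+1)}$ ways.

Multiply this number by \eqref{count2} and \eqref{count3}. By \eqref{growth} and $K\leq(nK)^{1/2}$, the number of patterns is at most
\[
n^{o(k)}K^{t_1}(nK)^{t_2}\leq n^{o(k)}(nK)^h,
\]
uniformly in $t_1,t_2$. Combining this with \eqref{single} and $h>\eta k/2$, and summing over $t_1,t_2$, we obtain
\[
\Pr(\mathcal E_2)\leq(k+1)^2\,n^{o(k)}\,n^{-\varepsilon\eta k/4}\to0.
\]
Lemma \ref{lem1} completes the proof. \hfill$\Box$

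\medskip
Together with the counterexamples, Theorem \ref{thm2} gives three sharp thresholds. The first is the analogue of the three-member condition.

\begin{corollary}\label{cor1}
Fix $\varepsilon\in(0,1)$, and let $m\to\infty$ under random sampling. The following statements hold with high probability.
\begin{enumerate}
\item[(a)] A system with $s>0$, in particular one with $B$ of full rank, is identifiable if
\[
m\geq(1+\varepsilon)\frac{\log(nK)}{\log\{1/(1-p)\}}.
\]
If instead $m\leq(1-\varepsilon)\log(nK)/\log\{1/(1-p)\}$, $K\geq2$ and $n\geq2Km$, then the full-rank system of Example \ref{ex3} is not identifiable.
\item[(b)] Let $s>0$ and let $m/n$ be bounded away from zero. Whatever $B$ and $\Theta$ are, the system is identifiable if $p\geq(1+\varepsilon)\log n/s$, and is not identifiable if $p\leq(1-\varepsilon)\log n/s$.
\item[(c)] For any $K\geq3$, bounded or not, the planted partition of Example \ref{ex4} is identifiable if $2\lambda m\geq(1+\varepsilon)\log(nK)$, and is not identifiable if $2\lambda m\leq(1-\varepsilon)\log(nK)$.
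\end{enumerate}
\end{corollary}
\noindent\textbf{Proof of Corollary \ref{cor1}:} In each positive statement, $\lambda m$ is at least a constant multiple of $\log n$, so Condition \ref{con2} holds. Inequality \eqref{above} follows from $s\geq m$ in (a) and from $s=2m$ in (c). In (b) it holds with $\varepsilon/2$ in place of $\varepsilon$, since $K$ is bounded and $\lambda\geq p$. The negative statements are Examples \ref{ex3}, \ref{ex2} and \ref{ex4}, respectively, where in (b) we use $p\to0$ and $\lambda\sim p$. \hfill$\Box$

\medskip
In the setting of (b), $O(n\log n)$ random dyads identify the model.

\subsection{Additional remarks}
When the missing dyads may be placed arbitrarily, there is an exact size requirement for every $n$. The case $d=0$ below contains the theorem of \citet{PZH}.

\begin{proposition}\label{prop1}
Suppose that every node belongs to at most $d$ unobserved dyads. If $s\geq2d+3$ and $m\geq d+2$, the system is identifiable from $\Omega$. In particular, this holds if $s>0$ and $m\geq2d+3$. The last bound cannot be lowered for any $d$ and $K$, even when $B$ has full rank.
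\end{proposition}
\noindent\textbf{Proof of Proposition \ref{prop1}:} Since $m\geq d+2$, every node has a neighbor in every community. All but at most $2d+2$ nodes are common neighbors of two given nodes. Hence two profiles in a consistent pair differ in fewer than $s$ coordinates, the pair is pure, and Lemma \ref{lem1} applies. Sharpness follows from Example \ref{ex1} with $B$ a positive multiple of $I_K$ and all communities of size $2d+2$. \hfill$\Box$

\medskip
Under full observation, we can also list all the partitions that fit a system, even if Condition \ref{con1} fails. The argument is a scaled version of the partition of a graph into twin classes \citep{Lampis}.

\begin{proposition}\label{prop2}
For every system, there is a partition $\mathcal P$ of $[n]$ such that the community partitions of the systems with the same means on all dyads are exactly the refinements of $\mathcal P$. In particular, the partition with the fewest communities is always unique.
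\end{proposition}
\noindent\textbf{Proof of Proposition \ref{prop2}:} Write $i\sim j$ if there is $c>0$ with $\Delta_{il}=c\Delta_{jl}$ for all $l\notin\{i,j\}$. This relation is reflexive and symmetric. Fix $j$, and choose such a constant $c_i$ for each $i\sim j$, with $c_j=1$. We claim that for distinct $i,i'\sim j$,
\begin{equation}\label{twin}
\Delta_{il}/c_i=\Delta_{i'l}/c_{i'},\qquad l\notin\{i,i'\}.
\end{equation}
If $l\ne j$, both sides equal $\Delta_{jl}$. If $l=j$, use $c_i\Delta_{ji'}=\Delta_{ii'}=c_{i'}\Delta_{ji}$. Thus $\sim$ is an equivalence relation. Let $\mathcal P$ be its partition. In any system with these means, two members of a community are related, so its partition refines $\mathcal P$.

Conversely, choose one node $j$ in each class, and set $\theta_i^*=c_i$ on that class. By \eqref{twin}, the array $\Delta_{il}/(\theta_i^*\theta_l^*)$, $i\ne l$, is invariant under transpositions within a class, and hence under all permutations that preserve each class. Its entries therefore depend only on the classes of $i$ and $l$. This gives a system with partition $\mathcal P$, and splitting its communities gives every refinement. \hfill$\Box$

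\section{Conclusion}
We have characterized the identifiable DCSBMs under full observation, and found the sharp community size when dyads are missing, either at random or in arbitrary positions. None of the results needs a rank assumption. They concern only the means, so they cover Bernoulli, Poisson and weighted networks alike, but they do not address estimation from a single noisy network. Under random sampling, the threshold is sharp in the worst case over $B$, for the planted partition, and for every system with communities of linear size. We have not determined it for bounded community sizes, or for each individual $B$ when $K$ grows quickly.

\end{document}
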